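\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{restate}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{Price of Anarchy in Algorithmic Matching with Strategic Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dating site that maximizes engagement offers each user whatever keeps that user coming back. Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan bounded the resulting loss when the probability of returning is a fixed concave function of match quality. We ask what happens when users choose this function. We work in their offline model with complete information, let the users on one side commit to their functions at no cost, and study limits of pure approximate equilibria. Attention then acts as a budget, and the site comes close to maximizing Nash welfare, the budget-weighted geometric mean of utilities. An outcome with positive utilities is stable against coalitions of at most $k$ users exactly when every matching of higher Nash welfare benefits more than $k$ users. Every stable outcome is Pareto optimal and attains a fraction $1-(k+1)^{-1-1/k}$ of the optimal Nash welfare. For users acting alone this fraction is $3/4$, and it is tight when budgets may differ. For large $k$ the price of anarchy is $1-1/k+O(k^{-5/4})$, even with equal budgets. For the sum of utilities, no constant guarantee holds.
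\end{abstract}

Matching sites learn what makes people return, and some recommendation algorithms are now designed to optimize retention directly~\cite{kishimoto}. In dating, this goal is at odds with the purpose of the service, because a happy couple has no reason to log in. Abeliuk et al.~\cite{abeliuk} captured the conflict in a simple model. Each user returns with a probability that first rises and then falls with the quality of the match, and the site chooses the matching that keeps the most users present. They proved that total utility remains within a constant factor of the optimum, with a constant that depends on the return probabilities alone. In their main example the guarantee is $0.1815$.

They also observed that different behavior by users could therefore improve the outcome, and they studied one such change, caused by a rival site. But behavior is something a user can choose. A person who knows that the algorithm rewards return visits can decide to return often only if the matches are good enough. This has a cost for others, since good partners are scarce, and the others can respond in kind. We are led to the following question:

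\emph{If every user chooses how to respond to an engagement-maximizing site, which matchings arise, and how good are they?}

One might expect an arms race in which almost any division of partners can be sustained. We show that concavity rules this out. It limits the engagement that a user can offer in exchange for a one percent improvement in utility, and this limit behaves like a budget. We use it to characterize all equilibrium outcomes as local optima of Nash welfare. We then show that in a matching market these local optima are within a factor $3/4$ of the global optimum, and that cooperation in groups of $k$ reduces the worst-case loss to about $1/k$, however large the market is. The site remains a selfish monopolist throughout.

\section{Algorithmic Matching}

We begin with the model of~\cite{abeliuk}. There is a set $\cM=[m]$ of \emph{users} and a finite set $\cW$ of \emph{partners}. User $i$ values partner $j$ at $w_{ij}$. We assume that $0\le w_{ij}<1$, so that no match is perfect, and that $\bar w_i:=\max_j w_{ij}>0$ for every $i$. A \emph{matching} is a nonnegative matrix $x$ whose row and column sums are at most $1$. It gives user $i$ the utility $u_i=\sum_j w_{ij}x_{ij}$. The set $U$ of utility vectors of matchings is a polytope. It is down-closed: lowering coordinates of a point of $U$, without making them negative, gives a point of $U$.

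A user who receives utility $z$ returns with probability $q_i(z)$, where
\begin{itemize}
\item[(A1)] $q_i(0)=q_i(1)=0$;
\item[(A2)] $q_i$ is twice differentiable on $[0,1]$;
\item[(A3)] $q_i$ is strictly concave on $[0,1]$.
\end{itemize}
The long-run probability that the user is on the site is $\pi_i=q_i/(1+q_i)$, which is also strictly concave. The site maximizes the \emph{engagement} $\sum_i\pi_i(u_i)$ over $U$. The maximizer is unique, and we call it the \emph{outcome} $u(q)$.

\subsection{Modeling Strategic Users}

We now let user $i$ choose $q_i$. Users may differ in how often they are able to return, so each has a \emph{cap} $\gamma_i\in(0,1]$. We call $q_i$, and the corresponding $\pi_i$, \emph{admissible} if $q_i$ satisfies (A1)--(A3) and $q_i\le\gamma_i$. With $\gamma_i=1$, these are exactly the functions allowed in~\cite{abeliuk}. The users simultaneously commit to admissible functions, the site optimizes, and user $i$ receives the payoff $u_i(q)$.

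The admissible functions do not form a closed set, so we define equilibrium by a limit. We allow joint deviations by small groups, as in~\cite{andelman}.

\begin{definition}[Stable outcomes]
An admissible profile $q$ is a \emph{$(k,\epsilon)$-equilibrium} if no nonempty set of at most $k$ users can switch to other admissible functions so that each of them gains more than $\epsilon$. A vector $u\in U$ is \emph{$k$-stable} if it is a limit of outcomes of $(k,\epsilon)$-equilibria with $\epsilon\to0$.
\end{definition}

The case $k=1$ corresponds to Nash equilibrium, and every $k$-stable outcome is $1$-stable. Define the \emph{budget} of user $i$, the total budget, and the \emph{Nash welfare} by
\[
b_i:=\frac{\gamma_i}{(1+\gamma_i)^2},\qquad B:=\sum_i b_i,\qquad N(u):=\prod_i u_i^{\,b_i/B}.
\]
Lemma~\ref{lem:budget} below shows that $b_i$ is the supremum of $z\pi_i'(z)$ over admissible functions, at every level $z\in(0,1)$. With equal caps, $N$ is the ordinary geometric mean. The unique maximizer $u^*$ of $N$ on $U$ is the (weighted) \emph{Nash bargaining solution}~\cite{nash}.

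\begin{definition}[Price of Anarchy]
$\PoA_k$ is the infimum of $N(u)/N(u^*)$ over all markets, all caps, and all $k$-stable outcomes $u$. We write $\PoA_k^{=}$ for the same infimum with all caps equal to $1$.
\end{definition}

\section{Bounds on the Price of Anarchy}

Our first result removes the return functions from the problem. Given $u,v\in U$, call $i$ a \emph{winner} of $v$ if $v_i>u_i$. All proofs are in the Supplementary Information.

\begin{theorem}\label{t:char}
A vector $u\in U$ is $k$-stable if and only if all its coordinates are positive and
\begin{equation}\label{eq:L}\tag{$L_k$}
\sum_i b_i\,\frac{v_i}{u_i}\le B\qquad\text{for every $v\in U$ with at most $k$ winners.}
\end{equation}
For positive $u$, condition \eqref{eq:L} holds if and only if every $v\in U$ with $N(v)>N(u)$ has more than $k$ winners.
\end{theorem}

\begin{corollary}\label{c:basic}
The Nash bargaining solution is $k$-stable for every $k$, and it is the only $m$-stable outcome. Every $1$-stable outcome is Pareto optimal in $U$. If caps are equal, then in a matching with a $1$-stable outcome, no user values another user's lottery at more than twice their own.
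\end{corollary}

The site need not lose from any of this. In the profiles that we construct to support a stable outcome, engagement tends to $\sum_i\gamma_i/(1+\gamma_i)$, the most that the caps permit.

\begin{example}\label{ex:one}
Let all caps be $1$, and compare strategic users with users who keep the function $q(z)=z(1-z)$ from~\cite{abeliuk}. A lone user with one partner of value $0.9$ receives $0.5$ under this function, and $0.9$ when strategic. Next, let two users value a single partner at $1/4$ and $1/20$. Under the fixed function, the second user receives nothing, because $\frac14\pi'(\frac14)=\frac{32}{361}>\frac1{20}\pi'(0)$. The Nash welfare is then zero. With strategic users, the only stable outcome matches each of them with probability $1/2$.
\end{example}

A stable outcome can differ from $u^*$. An improvement may require a long chain of users to change partners, with a gain spread so thinly that no small group can offer the site enough for it. Our main result bounds the loss from such missed improvements.

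\begin{theorem}\label{t:main}
Let $\rho_k:=1-(k+1)^{-1-1/k}$. If $u$ is $k$-stable, then
\[
\sum_i b_i\,\frac{v_i}{u_i}\le\frac{B}{\rho_k}\qquad\text{for every }v\in U.
\]
Consequently $\PoA^=_k\ge\PoA_k\ge\rho_k$. In particular, $\PoA_1\ge 3/4$.
\end{theorem}

Thus, even when users act alone, no other matching raises their utilities by more than a third on (budget-weighted) average. This constant cannot be improved.

\begin{theorem}\label{t:tight}
$\PoA_1=3/4$.
\end{theorem}

The markets that prove Theorem~\ref{t:tight} have unequal caps. In each of them there is a stable outcome in which users holding almost the whole budget could all be made better off by a factor close to $4/3$.

Theorem~\ref{t:main} depends on the matching structure, and does not follow from convexity. Take equal budgets and an even $m$. Let $v$ equal $1+m/2$ on half the coordinates and $0$ on the rest, and consider the down-closed convex hull of $v$ and the all-ones vector. The all-ones vector satisfies $(L_1)$ on this set, but the midpoint of the two vectors has Nash welfare $\sqrt{1/2+m/8}$.

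\subsection{The Effect of Small Coalitions}

Theorem~\ref{t:main} guarantees more than $80\%$ of the optimal Nash welfare when pairs can cooperate, and more than $92\%$ when groups of ten can. The next result shows that its rate is exact, including the leading constant, already for equal caps.

\begin{theorem}\label{t:coal}
As $k\to\infty$, both $\PoA_k$ and $\PoA_k^=$ equal $1-1/k+O(k^{-5/4})$. Moreover, $3/4\le\PoA_1^=\le2/\sqrt5<0.895$.
\end{theorem}

\subsection{The Sum of Utilities}

Abeliuk et al.\ measure welfare by $\sum_iu_i$, so their constant and ours refer to different objectives. Strategic behavior ends the waste seen in Example~\ref{ex:one}, but it also gives a full share to users who care little for any partner. For the sum of utilities, the guarantee therefore depends on the quality of the market.

\begin{corollary}\label{c:sum}
Suppose that caps are equal, and let $\mu:=\frac1m\max_{v\in U}\sum_iv_i$. Every $k$-stable outcome attains at least a fraction $\rho_k\mu$ of the maximum sum of utilities. For every rational $r\in(0,1)$ there is a sequence of markets in which both $\mu$ and the fraction attained by $u^*$ tend to $r$.
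\end{corollary}

\section{Related Work}

The model and the site's objective are from~\cite{abeliuk}, where return functions are exogenous. Kleinberg, Mullainathan and Raghavan~\cite{kleinberg} study another source of conflict between engagement and utility. Users who adapt their behavior to influence an algorithm appear in~\cite{haupt,cen}, and users who do so collectively in~\cite{hardt}. Those papers concern what the algorithm learns, whereas our users compete for scarce partners.

The closest conceptual precedent is the work of Sobel~\cite{sobel81,sobel01}, continued by K\i br\i s~\cite{kibris}, on agents who report concave utilities to an arbitrator dividing commodities. In particular, when the arbitrator maximizes a sum of normalized reports, constrained equal-income competitive allocations are equilibrium outcomes~\cite{sobel01}. The idea that bounded concave reports act as equal incomes belongs to this literature. Our game also resembles a menu auction~\cite{bernheim} with costless, bounded payments. To our knowledge, the characterization by the number of winners and the bounds for matching markets are new.

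Nash bargaining in matching markets was developed by Hosseini and Vazirani~\cite{hosseini}. Tr\"obst and Vazirani~\cite{trobst} proved that the solution is envy-free up to a factor $2$, and Corollary~\ref{c:basic} extends this to all stable outcomes. Br\^anzei, Gkatzelis and Mehta~\cite{branzei} studied the price of anarchy for budget-weighted Nash welfare. They obtained a guarantee of $1/2$ for the linear Fisher market game and for Trading Post. We follow them in bounding $\sum_ib_iv_i/u_i$ and then applying the inequality of arithmetic and geometric means. Garg, Tao and V\'egh~\cite{garg} proved the tight guarantee $e^{-1/e}\approx0.69$ for competitive equilibria with concave utilities. Our constant is larger than both, though the settings differ: our site knows the values $w_{ij}$.

Our proof, like that of~\cite{abeliuk}, uses the dual of the matching linear program. The new difficulty is that different coalitions are deterred by different dual solutions, which must be merged into one price per partner. For $k=1$, the constant then comes from $s(1-s)\le1/4$, the inequality behind the factor $4/3$ in selfish routing~\cite{roughgarden}.

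\section{Discussion and Open Problems}

In this model, users who commit to how they will respond can obtain a Pareto optimal and approximately fair matching from a site that cares about neither property. The conclusion relies on commitment, on complete information, and on return visits being free up to a cap. We have not tested whether people behave in this way.

We have not determined $\PoA_1^=$, which lies between $3/4$ and $2/\sqrt5$, nor $\PoA_k$ for any fixed $k\ge2$. Our results also do not cover mixed equilibria or users who learn their strategies over time. Finally, as in~\cite{abeliuk}, only one side of the market enters the site's objective. It would be interesting to find the price of anarchy when both sides choose their return functions.

\section*{Supplementary Information}

\subsection*{Supplementary Proofs: Stable Outcomes}

We write $y^+=\max(y,0)$. We repeatedly use the first-order condition: a point $z\in U$ maximizes a differentiable concave function $F$ on $U$ if and only if $\nabla F(z)\cdot(v-z)\le0$ for all $v\in U$.

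For $t\in(0,1)$, let $T_{i,t}$ be the piecewise linear function through $(0,0)$, $(t,\gamma_i)$ and $(1,0)$. Put $\tau_{i,t}:=T_{i,t}/(1+T_{i,t})$. This function has its unique maximum at $t$.

\begin{lemma}\label{lem:budget}
Fix a user $i$ and $t\in(0,1)$.
\begin{itemize}
\item[(a)] Every admissible $\pi_i$ satisfies $z\pi_i'(z)\le b_i$ on $[0,1]$. Hence $\pi_i(z')-\pi_i(z)\le b_i\log(z'/z)$ for $0<z\le z'\le1$.
\item[(b)] The function $\tau_{i,t}$ is a uniform limit of admissible functions $\pi_i$, and $\tau_{i,t}(t)-\tau_{i,t}(z)\ge b_i(1-z/t)^+$ on $[0,1]$.
\item[(c)] For every $c\in(0,b_i)$, some admissible $\pi_i$ has $t\pi_i'(t)=c$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Concavity and $q_i(0)=0$ give $zq_i'(z)\le q_i(z)$. Thus $z\pi_i'(z)\le q_i(z)/(1+q_i(z))^2\le b_i$, since $y/(1+y)^2$ increases on $[0,1]$. Integration gives the second statement.

(b) The Bernstein polynomials of $T_{i,t}$ converge to it uniformly. They are concave, vanish at $0$ and $1$, and take values in $[0,\gamma_i]$. From order $2$ on they are not affine, and a concave polynomial that is not affine is strictly concave. So they are admissible choices of $q_i$. The inequality is clear for $z\ge t$. For $z=st$ with $s\le1$, its left side is
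\[
\frac{\gamma_i(1-s)}{(1+\gamma_i)(1+\gamma_is)}\ge b_i(1-s).
\]

(c) Choose $t'\in(t,1)$ with $b_it/t'>c$. By (b), the chord of $\tau_{i,t'}$ over $[t,t']$ has slope at least $b_i/t'$. An admissible $\pi_i$ close enough to $\tau_{i,t'}$ therefore has a chord of slope greater than $c/t$ there, and concavity gives $t\pi_i'(t)>c$. Now multiply $q_i$ by a constant in $(0,1)$. This preserves admissibility, and $t\pi_i'(t)$ varies continuously and tends to $0$ with the constant.
\end{proof}

\begin{lemma}\label{lem:impl}
Let $q$ be an admissible profile, $S\subseteq\cM$, and $\alpha\in(0,1)$. If $z$ maximizes
\[
\sum_{i\in S}\alpha b_i\log z_i+\sum_{i\notin S}\pi_i(z_i)
\]
over $U$, then the users in $S$ have a joint deviation whose outcome is $z$.
\end{lemma}

\begin{proof}
For $i\in S$ we have $0<z_i<1$, because $U$ contains a positive vector and all $w_{ij}<1$. By Lemma~\ref{lem:budget}(c), user $i$ has an admissible $\tilde\pi_i$ with $\tilde\pi_i'(z_i)=\alpha b_i/z_i$. After this deviation, the site's objective has the same gradient at $z$ as the displayed function. So $z$ satisfies the site's first-order condition.
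\end{proof}

\begin{restate}{Theorem \ref{t:char}}
A vector $u\in U$ is $k$-stable if and only if it is positive and satisfies \eqref{eq:L}. For positive $u$, \eqref{eq:L} holds if and only if every $v\in U$ with $N(v)>N(u)$ has more than $k$ winners.
\end{restate}

\begin{proof}
We start with the second statement. The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\frac{N(v)}{N(u)}\le\frac1B\sum_ib_i\frac{v_i}{u_i}.
\end{equation}
So under \eqref{eq:L}, no $v$ with at most $k$ winners has $N(v)>N(u)$. Conversely, suppose that $v$ violates \eqref{eq:L}. Then $\log N$ has a positive derivative at $u$ in the direction $v-u$. A small step in that direction increases $N$ and has the same winners as $v$.

\medskip\noindent\emph{Necessity.}
Let $u$ be $k$-stable. We first show that $u$ is positive. In any profile, apply Lemma~\ref{lem:impl} with $S=\{i\}$ and $\alpha=1/2$. Compare the resulting $z$ with the point of $U$ that gives $\bar w_i$ to user $i$ and $0$ to all others. The first-order condition and Lemma~\ref{lem:budget}(a) yield
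\[
\frac{b_i}{2}\Big(\frac{\bar w_i}{z_i}-1\Big)\le\sum_{l\ne i}z_l\pi_l'(z_l)\le B-b_i.
\]
Hence user $i$ can always secure $b_i\bar w_i/(2B)$, and in the limit $u_i\ge b_i\bar w_i/(2B)>0$.

Suppose now that some $v\in U$ with $N(v)>N(u)$ has a set $T$ of at most $k$ winners. Then $v$ is positive. Choose $\delta\in(0,1)$ so small that, with $\alpha:=1-\delta/2$,
\begin{equation}\label{eq:gap}
\sum_{i\in T}\Big(\alpha b_i\log\frac{v_i}{u_i}-\delta\Big)>\sum_{i\notin T}b_i\log\frac{u_i}{v_i}.
\end{equation}
Take a $(k,\epsilon)$-equilibrium $q$ with outcome $\hat u$. Define $\hat v\in U$ by $\hat v_i=v_i$ on $T$ and $\hat v_i=\min(v_i,\hat u_i)$ elsewhere. Since $u$ is $k$-stable, we can choose $q$ so that $\epsilon<\delta\min_i\hat u_i$ and \eqref{eq:gap} holds with $(\hat u,\hat v)$ in place of $(u,v)$.

A deviation by all of $T$ might hurt some of its members, so we select the coalition by optimization. For $S\subseteq T$ and $z\in U$, put
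\[
G(S,z):=\sum_{i\in S}\Big(\alpha b_i\log\frac{z_i}{\hat u_i}-\delta\Big)+\sum_{i\notin S}\big(\pi_i(z_i)-\pi_i(\hat u_i)\big),
\]
and let $(S,z)$ maximize $G$. By \eqref{eq:gap} and Lemma~\ref{lem:budget}(a), $G(T,\hat v)>0$. Since $\hat u$ is optimal for the site, $G(\emptyset,\cdot)\le0$. Thus $S$ is nonempty, and by Lemma~\ref{lem:impl} it has a deviation with outcome $z$.

\begin{claim}\label{cl:gain}
Every $i\in S$ has $z_i\ge(1+\delta)\hat u_i$.
\end{claim}

Suppose first that $z_i<\hat u_i$, and let $y:=b_i\log(\hat u_i/z_i)$. Then
\[
\pi_i(\hat u_i)-\pi_i(z_i)\le\min(y,1)\le\alpha y+(1-\alpha)<\alpha y+\delta.
\]
So removing $i$ from $S$ increases $G$, which is impossible. Hence $z_i\ge\hat u_i$. Removing $i$ from $S$ and lowering $z_i$ to $\hat u_i$ replaces the $i$th term of $G$ by $0$ and changes no other term. By maximality, $\alpha b_i\log(z_i/\hat u_i)\ge\delta$. As $\alpha b_i\le1$, the claim follows.

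By Claim~\ref{cl:gain}, every member of $S$ gains more than $\epsilon$, a contradiction.

\medskip\noindent\emph{Sufficiency.}
Let $u$ be positive and satisfy \eqref{eq:L}. Write $\tau_i=\tau_{i,u_i}$. For $\eta>0$, choose an admissible profile $q$ with each $\pi_i$ uniformly within $\eta$ of $\tau_i$. The site's optimality gives $\sum_i(\tau_i(u_i)-\tau_i(u_i(q)))\le2m\eta$. Since $u_i$ is the unique maximizer of $\tau_i$, we have $u(q)\to u$ as $\eta\to0$. Given $\epsilon>0$, take $\eta$ so small that
\[
\|u(q)-u\|_\infty\le\epsilon/2\qquad\text{and}\qquad 2m\eta<\tfrac14\epsilon^2\min_ib_i.
\]
We show that $q$ is a $(k,\epsilon)$-equilibrium.

Suppose that a nonempty set $S$ of at most $k$ users deviates to functions $\tilde\pi_i$, and that each member gains more than $\epsilon$. The new outcome $z$ has $z_i>u_i+\epsilon/2$ on $S$. The first-order condition at $z$, in the direction of $u$, reads
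\[
\sum_{i\notin S}\pi_i'(z_i)(u_i-z_i)\le\sum_{i\in S}\tilde\pi_i'(z_i)(z_i-u_i).
\]
By concavity and Lemma~\ref{lem:budget}(b), each term on the left is at least $\pi_i(u_i)-\pi_i(z_i)\ge b_i(1-z_i/u_i)^+-2\eta$. By Lemma~\ref{lem:budget}(a), each term on the right is at most $b_i(1-u_i/z_i)$. Apply \eqref{eq:L} to the vector equal to $z_i$ on $S$ and to $\min(z_i,u_i)$ elsewhere. Together these facts give
\[
\sum_{i\in S}b_i\Big(\frac{z_i}{u_i}-1\Big)\le\sum_{i\notin S}b_i\Big(1-\frac{z_i}{u_i}\Big)^+\le\sum_{i\in S}b_i\Big(1-\frac{u_i}{z_i}\Big)+2m\eta.
\]
Therefore $\sum_{i\in S}b_i(z_i-u_i)^2/(z_iu_i)\le2m\eta$, which contradicts the choice of $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:basic}]
The statements about $u^*$ are immediate from Theorem~\ref{t:char}. Let $u$ be $1$-stable. If $v\in U$ satisfies $v\ge u$ and $v_i>u_i$, then raising only $u_i$ to $v_i$ is feasible and violates $(L_1)$. For the last statement, give user $i$ the lottery of user $l$, leave $l$ unmatched, and change nothing else. With equal budgets, $(L_1)$ says that $v_i/u_i\le2$.
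\end{proof}

\subsection*{Supplementary Proofs: The Welfare Guarantee}

By adding partners of value $0$, we may assume that the matchings under consideration have all row sums equal to $1$. This does not change $U$. Fix such a matching $x$ with a positive utility vector $u$, and let $d_i:=b_i/u_i$. For $S\subseteq\cM$, an \emph{$S$-certificate} consists of nonnegative numbers $\lambda_i,\beta_i$ for $i\in\cM$ and nonnegative \emph{prices} $\sigma_j$ for $j\in\cW$, such that
\begin{itemize}
\item[(C1)] $\lambda_i\le d_i$, with equality if $i\in S$;
\item[(C2)] $\sigma_j\ge\lambda_iw_{ij}-\beta_i$, with equality if $x_{ij}>0$;
\item[(C3)] $\sigma_j=0$ if $\sum_ix_{ij}<1$.
\end{itemize}
Let $P(S)$ be the set of $S$-certificates. It is compact, since the conditions bound every variable by $\max_id_i$. Also, $P(S')\subseteq P(S)$ whenever $S\subseteq S'$.

\begin{lemma}\label{lem:cert}
The vector $u$ is $k$-stable if and only if $P(S)\ne\emptyset$ for every $S$ with $|S|\le k$.
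\end{lemma}

\begin{proof}
Suppose that the certificates exist. Let $v\in U$ have a set $S$ of at most $k$ winners, and take an $S$-certificate. By (C2) and (C3), $\lambda\cdot v\le\sum_i\beta_i+\sum_j\sigma_j=\lambda\cdot u$. By (C1), $d\cdot(v-u)\le\lambda\cdot(v-u)\le0$. This is \eqref{eq:L}.

Conversely, assume \eqref{eq:L} and let $|S|\le k$. Let $\Lambda$ be the box of nonnegative vectors satisfying (C1). For $v\in U$, let $v'$ equal $v_i$ on $S$ and $\min(v_i,u_i)$ elsewhere. Then
\[
\min_{\lambda\in\Lambda}\lambda\cdot(v-u)=d\cdot(v'-u)\le0.
\]
By the minimax theorem, a single $\lambda\in\Lambda$ satisfies $\lambda\cdot v\le\lambda\cdot u$ for all $v\in U$. So $x$ is a maximum-weight matching for the weights $\lambda_iw_{ij}$. An optimal dual solution $(\beta,\sigma)$ satisfies (C2) and (C3) by complementary slackness.
\end{proof}

\begin{restate}{Theorem \ref{t:main}}
If $u$ is $k$-stable, then $\sum_ib_iv_i/u_i\le B/\rho_k$ for every $v\in U$. Consequently $\PoA_k\ge\rho_k$.
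\end{restate}

\begin{proof}
We merge the certificates into a single price per partner. For $0\le r\le k$ and $j\in\cW$, define
\[
p_r(j):=\min_{|S|\le r}\ \max_{(\lambda,\beta,\sigma)\in P(S)}\sigma_j,
\qquad\qquad p(j):=\frac1k\sum_{r=0}^{k-1}p_r(j).
\]
These numbers exist by Lemma~\ref{lem:cert}. They are nonnegative, and they vanish if $\sum_ix_{ij}<1$.

\begin{claim}\label{cl:price}
If $x_{ij}>0$, then $p(j')-p(j)\ge d_i(\rho_kw_{ij'}-w_{ij})$ for every $j'\in\cW$.
\end{claim}

Write $w=w_{ij}$ and $w'=w_{ij'}$. By (C2), every certificate satisfies
\begin{equation}\label{eq:diff}
\sigma_{j'}\ge\sigma_j+\lambda_i(w'-w).
\end{equation}
If $w'\le w$, then every certificate has $\sigma_{j'}\ge\sigma_j+d_i(w'-w)$. This inequality is preserved by the maximum, the minimum and the average that define $p$, and the claim follows.

Suppose that $w'>w$. Put
\[
s:=\frac w{w'}\in[0,1),\qquad a_r:=\frac{p_r(j)}{d_iw'},\qquad a'_r:=\frac{p_r(j')}{d_iw'}.
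\]
For $0\le r<k$ we have
\begin{equation}\label{eq:two}
a_r\le s\,a_r'\qquad\text{and}\qquad a'_r\ge a_{r+1}+1-s.
\end{equation}
The first inequality holds because every certificate satisfies
\[
\sigma_j=\lambda_iw-\beta_i\le s(\lambda_iw'-\beta_i)\le s\sigma_{j'}.
\]
For the second, let $S$ attain the minimum in $p_r(j')$, and choose a certificate in $P(S\cup\{i\})$ that maximizes $\sigma_j$. Then $\sigma_j\ge p_{r+1}(j)$ and $\lambda_i=d_i$. This certificate also lies in $P(S)$, so $\sigma_{j'}\le p_r(j')$. Now apply \eqref{eq:diff}.

Let $E_r:=\sum_{l=r}^{k-1}(1-s-a'_l+a_l)$, so that $E_k=0$. The second inequality in \eqref{eq:two} telescopes to $E_r\le a_r-a_k\le a_r$. Using both inequalities, we obtain
\[
a_r'-a_r\ge(1-s)a_r'\ge(1-s)(E_{r+1}+1-s).
\]
Hence
\[
E_r=E_{r+1}+1-s-(a_r'-a_r)\le sE_{r+1}+s(1-s),
\]
and by induction $E_0\le s(1-s^k)$. This last expression is largest at $s=(k+1)^{-1/k}$, where it equals $k(1-\rho_k)$. Therefore
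\[
p(j')-p(j)=d_iw'\Big(1-s-\frac{E_0}k\Big)\ge d_iw'(\rho_k-s),
\]
which proves the claim.

Finally, let $y$ be a matching with utility vector $v$ and row sums $1$. Multiply the inequality of Claim~\ref{cl:price} by $x_{ij}y_{ij'}$ and sum over $i$, $j$ and $j'$:
\[
\sum_id_i(\rho_kv_i-u_i)\le\sum_jp(j)\Big(\sum_iy_{ij}-\sum_ix_{ij}\Big)\le0.
\]
The last step holds because $p(j)>0$ only if $\sum_ix_{ij}=1$. Since $d_i=b_i/u_i$, this is the stated inequality. The bound on $\PoA_k$ follows from \eqref{eq:amgm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:sum}]
Let $v$ maximize the sum of utilities. By $v_i\le1$, the Cauchy--Schwarz inequality, and Theorem~\ref{t:main},
\[
(m\mu)^2\le\Big(\sum_i\sqrt{v_i}\Big)^2\le\sum_iu_i\cdot\sum_i\frac{v_i}{u_i}\le\frac m{\rho_k}\sum_iu_i.
\]
This is the first statement. For the second, choose $m$ so that $rm$ is an integer, and take $rm$ identical partners. Let $rm$ users value them at $1-\epsilon$ and the other users at $\epsilon$. The Nash bargaining solution matches every user with probability $r$. As $\epsilon\to0$, its sum of utilities tends to $r^2m$, while the maximum tends to $rm$.
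\end{proof}

\subsection*{Supplementary Proofs: Worst-Case Markets}

Condition \eqref{eq:L} and the ratio $N(v)/N(u)$ are unchanged if all values, or all budgets, are multiplied by a common positive constant. Every budget in $(0,1/4]$ comes from some cap. We may therefore describe markets without regard to the upper bounds on values and budgets.

\begin{restate}{Theorem \ref{t:tight}}
$\PoA_1=3/4$.
\end{restate}

\begin{proof}
By Theorem~\ref{t:main}, it suffices to construct markets in which the ratio approaches $3/4$.

\medskip\noindent\emph{The market.}
Fix $n\ge2$. There is a \emph{group} $(t,a,l)$ for every layer $t\in\{0,\dots,n\}$, string $a\in[n]^n$ and position $l\in[n]$. Each group has $n$ users, $n-1$ \emph{ordinary} partners, and one \emph{star} partner. Its \emph{scale} is
\[
d(t,a,l):=n^{-t}\,2^{-(l+a_{t+1}+\dots+a_n)},
\]
and each of its users has budget $\frac32d(t,a,l)$. The \emph{targets} of a group are the following partners.
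\begin{itemize}
\item If $l\ge2$, they are the ordinary partners of $(t,a,l-1)$. That group has scale $2d(t,a,l)$.
\item If $l=1$ and $t<n$, they are the stars of the $n$ groups $(t+1,a',a_{t+1})$, where $a'$ agrees with $a$ outside coordinate $t+1$. Each of those groups has scale $\frac2nd(t,a,1)$.
\item If $l=1$ and $t=n$, there are none.
\end{itemize}
Every partner is a target of at most one group. A user values the ordinary partners of the user's own group at $1$, its star at $1+n/2$, its targets at $2$, and all other partners at $0$.

Let $x$ match each user to each partner of the same group with probability $1/n$. All row and column sums are $1$, and $u_i=3/2$ for every $i$. So $d_i$ is the scale of the group of $i$.

\medskip\noindent\emph{Stability.}
We build certificates by putting each group in one of three states. For a group of scale $d$, the state determines the following values.
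\begin{center}
\begin{tabular}{l|cccc|c}
state&$\lambda$&$\beta$&ordinary price&star price&$2\lambda-\beta$\\\hline
idle&$0$&$0$&$0$&$0$&$0$\\
passive&$d/2$&$0$&$d/2$&$(1+n/2)d/2$&$d$\\
active&$d$&$d$&$0$&$nd/2$&$d$
\end{tabular}
\end{center}
In each state, $\lambda\le d$ and (C2) holds with equality inside the group. Condition (C2) is trivial for pairs of value $0$, and (C3) is vacuous. It remains to ensure that the targets of each non-idle group of scale $d$ have price at least $d$. By the relations between scales listed above, this holds if its ordinary targets belong to a passive group and its star targets belong to active groups.

Let user $i$ belong to $(t,a,l)$. Make this group active, and make $(t,a,l')$ passive for all $l'<l$. For every $t'>t$ and every $a'$ that agrees with $a$ outside coordinates $t+1,\dots,t'$, make $(t',a',a_{t'})$ active, and make $(t',a',l')$ passive for all $l'<a_{t'}$. All other groups are idle.

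Each group receives exactly one state. A non-idle group in position at least $2$ has its targets in a passive group. A non-idle group $(t',a',1)$ with $t\le t'<n$ has $a'_{t'+1}=a_{t'+1}$, so its targets lie in active groups. We have thus built an $\{i\}$-certificate. By Lemma~\ref{lem:cert}, $u$ is $1$-stable.

\medskip\noindent\emph{A better matching.}
In layers $t<n$, match each user to each of the group's targets with probability $1/n$. In layer $n$, match each user to each ordinary partner of the same group with probability $1/n$. No partner is used by two groups, so this is a matching. Its utilities satisfy $v_i/u_i\ge\frac43(1-\frac1n)$ in layers $t<n$, and $v_i/u_i=\frac23(1-\frac1n)$ in layer $n$.

The total budget of layer $t$ is $\frac32n(1-2^{-n})^{n-t+1}$. So the share $\phi_n$ of the last layer is at most $(n+1)^{-1}(1-2^{-n})^{-n}$, which tends to $0$. Hence
\[
\frac{N(v)}{N(u)}\ge\frac43\Big(1-\frac1n\Big)2^{-\phi_n}\longrightarrow\frac43.\qedhere
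\]
\end{proof}

\begin{restate}{Theorem \ref{t:coal}}
Both $\PoA_k$ and $\PoA_k^=$ equal $1-1/k+O(k^{-5/4})$, and $3/4\le\PoA_1^=\le2/\sqrt5$.
\end{restate}

\begin{proof}
Theorem~\ref{t:main} gives the lower bounds, since $\rho_k\ge1-1/k$ and $\rho_1=3/4$. It remains to bound $\PoA_k^=$ from above. Choose an integer $J\ge1$ and $\theta\in(0,1)$, and set
\[
g:=\frac{\theta}{(J-1)\theta+k(1-\theta)},\qquad h:=J\theta g.
\]
Assume that $\theta(1+g)\le1$. Since $h+k(1-\theta)g=\theta(1+g)$, this implies $h<1$.

For an integer $R\ge1$, take $m=R(J+1)+1$ users, each of budget $1$, and $m+1$ partners. The only nonzero values are $w_{ii}=1$ and
\[
w_{i,i+1}=\begin{cases}1-h&\text{if $J+1$ divides $i$},\\ 1-\theta&\text{if }i=m,\\ 1+g&\text{otherwise.}\end{cases}
\]
Let $x$ match user $i$ to partner $i$, so that $u_i=d_i=1$.

Given $S$ with $|S|\le k$, put $\lambda_i=1$ if $i\in S$ or $w_{i,i+1}<1$, and $\lambda_i=\theta$ otherwise. Define
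\[
\sigma_1=0,\qquad\sigma_{i+1}=\big(\sigma_i+\lambda_i(w_{i,i+1}-1)\big)^+,\qquad\beta_i=\lambda_i-\sigma_i.
\]
These numbers form an $S$-certificate provided that $\beta\ge0$ and $\sigma_{m+1}=0$.

When $S=\emptyset$, the prices $\sigma_1,\dots,\sigma_m$ run periodically through $0,\theta g,\dots,J\theta g$. Each member of $S$ raises each later price by at most $(1-\theta)g$. So if $i\le m$ is not divisible by $J+1$, then
\[
\sigma_i\le(J-1)\theta g+k(1-\theta)g=\theta\le\lambda_i.
\]
If $i\le m$ is divisible by $J+1$, then $\sigma_i\le\theta(1+g)\le1=\lambda_i$. Thus $\beta\ge0$. Also $\sigma_m\le\theta$, which gives $\sigma_{m+1}=0$. By Lemma~\ref{lem:cert}, $u$ is $k$-stable.

Comparing $x$ with the matching that assigns partner $i+1$ to user $i$, and letting $R\to\infty$, we obtain
\begin{equation}\label{eq:chain}
\PoA_k^=\le\big((1+g)^J(1-h)\big)^{-1/(J+1)}.
\end{equation}
For $k=1$, take $J=1$ and $\theta=1/3$. Then $g=1/2$, $h=1/6$ and $\theta(1+g)=1/2$, and the bound is $2/\sqrt5$.

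For large $k$, take $J=\lceil k^{1/4}\rceil$ and $\theta=1-1/J$. Then $g=\frac Jk(1+O(1/J))$. In particular $g\le1/J$ eventually, so $\theta(1+g)\le1$. Moreover, $Jg-h=g$ and $h=O(J^2/k)$. Therefore
\[
\frac{J\log(1+g)+\log(1-h)}{J+1}=\frac{g+O(Jg^2+h^2)}{J+1}=\frac1k+O(k^{-5/4}).
\]
Substituting into \eqref{eq:chain} gives $\PoA_k\le\PoA_k^=\le1-1/k+O(k^{-5/4})$.
\end{proof}

\end{document}
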